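# Near-Minimax Regret and Sample Complexity for CVaR RL in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing the Conditional Value at Risk (CVaR) at level $\tau$ in an episodic MDP with horizon $H$ and $A$ actions. The unknown transition kernels have rank $d$ and belong to a finite class $\mathcal F$. Zhao et al. (2023) find an $\epsilon$-optimal policy with $\tilde O(H^7A^2d^4\log|\mathcal F|/(\tau^2\epsilon^2))$ episodes. We give an algorithm with regret $\tilde O(H^2\sqrt{dAK\log|\mathcal F|/\tau})$ over $K$ episodes and sample complexity $\tilde O(H^4dA\log|\mathcal F|/(\tau\epsilon^2))$. Lower bounds show that both rates are optimal up to logarithmic factors. The regret bound counts every episode played, has no lower-order term, and needs no regularity of the return distribution. We also attain the optimal sample complexity in polynomial time with a maximum likelihood oracle.

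## 1 Introduction

When rare failures are costly, the expected return is a poor guide to the quality of a policy. A standard alternative in reinforcement learning (RL) is the CVaR, which averages the worst $\tau$-fraction of returns (Rockafellar and Uryasev, 2000). Small $\tau$ is the regime of interest, so the cost of learning as a function of $\tau$ matters. In tabular MDPs, the leading term of the optimal regret scales as $\tau^{-1/2}$ (Wang, Kallus and Sun, 2023; Chen, 2026).

Zhao et al. (2023) initiated the study of CVaR RL in **low-rank MDPs**, where the state space may be infinite and the features must be learned. They left open the optimal dependence on $\tau$ and the construction of lower bounds. Recently, Huang and Cheng (2026) determined the sample complexity of the risk-neutral case $\tau=1$.

Both works collect data with uniformly random actions and do not charge for those actions. Once every episode is charged, exploring first and then committing gives regret of order $K^{2/3}$. Reaching $\sqrt{K/\tau}$ faces two obstacles. First, a random action taken with probability $\tau$ can destroy the entire CVaR of an episode. Second, whether exploration is safe depends on the reward accumulated so far, and adding this quantity to the state destroys the low rank.

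**Contributions.** First, we design *HOP* (Hedged Optimal Policies), which overcomes both obstacles (Theorem 4.1). Second, we prove matching lower bounds (Theorem 4.2). Third, we adapt the exploration scheme of Huang and Cheng to reach the optimal CVaR sample complexity with a maximum likelihood estimation (MLE) oracle and polynomial computation (Theorem 5.1). HOP itself is not computationally efficient.

The table omits logarithms, including $\log|\mathcal F|$.

| | Sample complexity | Regret |
|---|---|---|
| Zhao et al. (2023) | $H^7A^2d^4/(\tau^2\epsilon^2)$ | $H^3Ad^2\sqrt K/\tau$, exploration not charged |
| Huang and Cheng (2026), $\tau=1$ only | $H^4dA/\epsilon^2$ | not treated |
| This paper, upper and lower bounds | $H^4dA/(\tau\epsilon^2)$ | $H^2\sqrt{dAK/\tau}$, all episodes charged |

## 2 Related Work

**Low-rank MDPs.** Agarwal et al. (2020) and Uehara et al. (2022) gave risk-neutral algorithms based on MLE. Agarwal and Zhang (2022) obtained linear dependence on $dA$ by optimistic posterior sampling. Huang and Cheng (2026) proved the optimal risk-neutral sample complexity with an MLE oracle. The bonus and marking argument in Section 5 are theirs. So are the risk-neutral case of our sample complexity lower bound and its wait-or-exit mechanism.

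Coverability yields $\sqrt K$ regret (Xie et al., 2023; see also Amortila et al., 2024). Its existing application to CVaR pays $1/\tau$ and grows with the number of possible returns (Wang et al., 2025). Small-loss guarantees for low-rank MDPs (Wang, Zhou, Wu, Kallus and Sun, 2023) rely on uncharged uniform exploration.

**CVaR RL.** Wang, Kallus and Sun (2023) proved the tabular $\tau^{-1/2}$ rate under a density assumption. Chen (2026) removed the assumption by observing that the mean shortfall at a near-optimal budget is $O(\tau)$. We use this observation too. For low-rank MDPs, Wang et al. (2025) and Chen et al. (2024) treat wider families of risk measures. Specialized to CVaR, their sample complexities retain the factor $\tau^{-2}$.

**Estimation to decisions.** HOP follows the template of Foster et al. (2021), with the tempered posterior of Chen, Mei and Bai (2022). Its analysis uses decoupling in the style of Russo and Van Roy (2016). Its hedging rule is related to the inverse-gap weighting of Foster and Krishnamurthy (2021) for contextual bandits. The new ingredients are Lemmas A.1, A.2 and C.3.

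## 3 Preliminaries

**Notations.** We write $z=(s,a)$ and $Pg(z)=\int P(s'|z)g(s')\,ds'$. Integrals over $z$ include a sum over actions. The symbols $C$ and $\lesssim$ refer to absolute constants.

Let $\mathsf D(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,1]$ be the squared Hellinger distance. For bounded $g\ge0$, the triangle inequality in $L^2$ gives

$$\big|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}\big|\le\sqrt{2\|g\|_\infty\mathsf D(P,Q)},\qquad \mathbb E_Pg\le2\mathbb E_Qg+4\|g\|_\infty\mathsf D(P,Q).\tag{1}$$

### 3.1 Low-rank Episodic MDP

An episode starts at a fixed state $s_1$ and lasts $H\ge2$ steps. At step $h$ the agent picks $a_h$ and receives a reward $r_h\in[0,1]$. For $h<H$ it then moves to $s_{h+1}\sim P_h^*(\cdot|z_h)$, independently of $r_h$ given $z_h$. As in Zhao et al. (2023), the law of $r_h$ given $z_h$ is known and arbitrary. Policies may be randomized and history dependent. The return is $R=\sum_hr_h$.

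**Definition 3.1.** A kernel $P$ has rank at most $d$ if it has a density $P(s'|z)=\langle\phi(z),\psi(s')\rangle$ with $\phi,\psi$ valued in $\mathbb R^d$.

**Assumption 3.2.** The learner knows a finite class $\mathcal F$ of kernels of rank at most $d$ that contains every $P_h^*$.

A *model* is a sequence of kernels $M=(P_1^M,\dots,P_{H-1}^M)$, and $M^*$ is the true one. We write $\mathbb P^{M,\pi}$ for the law of an episode, including the policy's internal randomness. For a failure probability $\delta\in(0,1)$, set

$$L=\log(4H|\mathcal F|/\delta),\qquad \Gamma=12HdA\log(3/\tau).$$

### 3.2 Risk-Sensitive RL and Augmented MDP

For $\tau\in(0,1]$,

$$\mathsf{CVaR}_\tau(R)=H\max_{c\in[0,1]}\big\{c-\tau^{-1}\mathbb E(c-R/H)^+\big\}.$$

Let $\mathsf{CVaR}^*_\tau$ be its optimum over policies. A *plan* $\pi$ is a policy together with a fixed budget $c\in[0,1]$. Its loss and expected loss are

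$$\ell=\tau(2-c)+(c-R/H)^+\in[\tau,2],\qquad J_M(\pi)=\mathbb E^{M,\pi}\ell.$$

The minimum $J_M^*$ over plans equals $\tau(2-\mathsf{CVaR}_\tau^*/H)$, with the CVaR computed in $M$. Hence

$$J_M^*\in[\tau,2\tau],\qquad \mathsf{CVaR}_\tau^*-\mathsf{CVaR}_\tau(R(\pi))\le\frac H\tau\big(J_{M^*}(\pi)-J_{M^*}^*\big).\tag{2}$$

**Augmented MDP.** Following Bäuerle and Ott (2011), track the remaining budget $u_1=c$, $u_{h+1}=(u_h-r_h/H)^+$. Define $v_{H+1}^M(s,u)=u$ and

$$v_h^M(s,u)=\min_a\mathbb E^M\big[v_{h+1}^M(s_{h+1},(u-r_h/H)^+)\,\big|\,z_h=(s,a)\big].$$

By induction, $v_h^M(s,\cdot)$ is nondecreasing, $1$-Lipschitz and zero at $0$. At the augmented state $y=(c,s,u)$, the optimal expected loss is $V_h^M(y)=\tau(2-c)+v_h^M(s,u)$. Let $Q_h^M(y,a)$ be the corresponding action value, $a_h^M(y)$ a minimizing action, and $c_M$ an optimal budget.

**Goal metric.** Before episode $k$, the learner selects a policy $\pi^k$, possibly at random, and then executes it. It has no other access to the environment. Its regret is

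$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[\mathsf{CVaR}_\tau^*-\mathsf{CVaR}_\tau(R(\pi^k))\big].$$

## 4 Algorithm

In each episode HOP forms a reference model, builds one cautious plan for each candidate model, and randomizes among these plans.

### 4.1 Model Estimation

Given distributions $\nu_1,\dots,\nu_{H-1}$ on $\mathcal F$, the reference model $\bar M$ has kernels $\bar P_h=\mathbb E_{P\sim\nu_h}P$. These kernels need not have low rank. A bar marks quantities computed in $\bar M$, and $\bar\pi$ is its optimal plan.

The information that a plan collects when $M$ is the truth is

$$I_M(\pi)=\mathbb E^{M,\pi}\sum_{h<H}e_h^M(z_h),\qquad e_h^M(z)=\mathbb E_{P\sim\nu_h}\mathsf D\big(P(\cdot|z),P_h^M(\cdot|z)\big).$$

By convexity, $\mathsf D(\bar P_h(\cdot|z),P_h^M(\cdot|z))\le e_h^M(z)$. For a distribution $p$ on plans, $J_M(p)$ and $I_M(p)$ denote averages over $p$.

### 4.2 Hedged Policies

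For a candidate $M\in\mathcal F^{H-1}$, define at each augmented state

$$W_h=(\bar V_h-V_h^M)^+,\qquad G_h=\bar Q_h(\cdot,a_h^M(\cdot))-\bar V_h,\qquad \theta_h=\frac{2W_h}{2W_h+G_h},$$

with $0/0=0$. Here $W_h$ is the gain that $M$ promises, and $G_h$ is the price of its advice according to $\bar M$.

The *hedged plan* $\pi_M$ has budget $c_M$ and starts by following $M$. While following, at step $h$ it plays $a_h^M(y_h)$ with probability $\theta_h(y_h)$. Otherwise it abandons $M$ and acts greedily for $\bar Q$ at this step and all later steps.

**Algorithm 1 (HOP).** Input: $K$ and $\gamma>0$. For $k=1,\dots,K$:

1. For each $h<H$, set $\nu_h(P)\propto\prod_{i<k}\sqrt{P(s_{h+1}^i|z_h^i)}$ on $\mathcal F$.
2. Form $\bar M$ and the finite set of plans $\Pi_k=\{\bar\pi\}\cup\{\pi_M:M\in\mathcal F^{H-1}\}$.
3. Choose a distribution $p^k$ on $\Pi_k$ minimizing $\max_{M\in\mathcal F^{H-1}}\{J_M(p)-J_M^*-\gamma I_M(p)\}$.
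4. Draw $\pi^k\sim p^k$ and execute it for one episode.

### 4.3 Main Results

**Theorem 4.1.** *Let $\gamma=C_0\sqrt{\tau\Gamma K/(HL)}$, where $C_0$ is the absolute constant of Lemma A.2. For every $K$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}(K)\le CH^2\sqrt{\frac{dAKL\log(3/\tau)}{\tau}}.$$

*For $\epsilon\in(0,H]$, Algorithm 1 followed by a validation step returns an $\epsilon$-optimal policy with probability at least $1-3\delta$. The total number of episodes is*

$$O\!\left(\frac{H^4dAL\log(3/\tau)+H^2\log^2(2/\delta)}{\tau\epsilon^2}\right).$$

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds for all $\tau\in(0,1]$ and all integers $A\ge2$, $d\ge C$, $H\ge C\log d$ and $F\ge(dAH)^C$.*

*(a) For every $K$ there are known rewards and a class of at most $F$ kernels of rank at most $d$ such that every learner, on some instance, has with probability at least $1/2$*

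$$\mathrm{Reg}(K)\ge\frac1C\min\left\{HK,\ \frac{H^2}{\log d}\sqrt{\frac{dAK\log F}{\tau}}\right\}.$$

*(b) For every $\epsilon\le H/C$ there are such rewards and such a class for which returning an $\epsilon$-optimal policy with probability $1/2$ on every instance requires at least $H^4dA\log F/(C\tau\epsilon^2\log^2d)$ episodes.*

Up to logarithms, Theorem 4.1 improves the sample complexity of Zhao et al. (2023) by a factor of $H^3Ad^3/\tau$. At constant confidence and in the range of Theorem 4.2, the minimax regret is determined to within a factor $O(\log d\sqrt{\log(3/\tau)})$.

The proof of Theorem 4.1 has three steps. First, the choice of $\theta_h$ bounds both the promised gain and the price of hedging by model errors along the hedged plan, weighted by the local expected loss (Lemma A.1). Second, since this loss is monotone in the budget, a single function of mass $O(d\log(3/\tau))$ dominates the loss-weighted next-state laws for all budgets (Lemma C.3). Third, decoupling against this function converts the errors into information (Lemma A.2). Appendix A gives the details.

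## 5 Efficient Learning with an MLE Oracle

When exploration is not charged, enumerating models is unnecessary. We run the test-function bonus and first-mark objective of Huang and Cheng (2026) without rewards. The fitted model is then accurate in Hellinger distance for every policy, and we show that CVaR is $O(H/\sqrt\tau)$-Lipschitz in that distance.

Add a dummy step $0$, with a fixed $z_0$ that leads to $s_1$ in every model.

**Algorithm 2.** For $k=1,\dots,K$:

1. Let $\hat P_h^k$ be the MLE over $\mathcal F$ from all step-$h$ transitions so far. Call the resulting model $\hat M^k$.
2. For $0\le h\le H-2$, set
$$b_h^k(z)=\sup\Big\{\hat P_h^kg(z):\ 0\le g\le1,\ \sum_{i<k}\hat P_h^kg(z_h^i)\le6AL\Big\}.$$
3. Choose $\pi^k$ maximizing $U^k(\pi)=\mathbb E^{\hat M^k,\pi}[1-\prod_{h=0}^{H-2}(1-b_h^k(z_h))]$ to within $1/K$.
4. For each $0\le h\le H-2$, run one episode that follows $\pi^k$ through step $h$ and then acts uniformly. Let $z_h^k$ be its pair at step $h$.

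Return the model $\hat M=\hat M^k$ whose $U^k(\pi^k)$ is smallest, to within $1/K$.

For the running time, we assume that fitted kernels can be sampled and their factors evaluated. We also assume the usual normalization, $\|\phi\|_2\le1$ and $\|\int\psi g\|_2\le\sqrt d$ for $0\le g\le1$, and access to the distribution functions of the rewards.

**Theorem 5.1.** *Algorithm 2 uses at most $N=KH$ episodes and MLE calls. With probability at least $1-\delta$, simultaneously for all reward laws, all policies $\pi$ and all $\tau\in(0,1]$,*

$$\big|\mathsf{CVaR}_\tau^{\hat M}(R(\pi))-\mathsf{CVaR}_\tau^{M^*}(R(\pi))\big|\le CH^2\sqrt{\frac{dAL\log(K+1)}{\tau N}}.$$

*Thus $N=\tilde O(H^4dAL/(\tau\epsilon^2))$ episodes suffice to find an $\epsilon$-optimal policy. All computation outside the oracle is polynomial in $H,d,A,L,1/\tau,1/\epsilon$.*

The proof is in Appendix B.

## 6 Concluding Remarks

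We have determined the minimax regret and sample complexity of CVaR RL in low-rank MDPs up to logarithmic factors. The optimal sample complexity is attainable efficiently with an MLE oracle. We do not know whether the same is true of the optimal regret, since HOP enumerates $\mathcal F^{H-1}$.

## Appendix A. Proofs for Section 4

**Proof sketch.** Lemma A.2 bounds regret by information under any prior on the candidate models. The minimax theorem turns this into a bound on the value of the game in Step 3 of HOP. The total information over all episodes is at most $HL$.

### A.1 Regret and Information in One Episode

Fix $\nu_1,\dots,\nu_{H-1}$. Let $\chi_h$ indicate that a hedged plan follows its model at step $h$, with $\chi_0=1$. For $\bar\pi$, set $\chi_h=0$ at every step. Inside expectations, $\bar V_h$, $\bar Q_h$ and $e_h^M$ are evaluated along the trajectory. Put

$$w_M=\bar J^*-J_M^*,\qquad g_M=\bar J(\pi_M)-\bar J^*\ge0.$$

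**Lemma A.1 (Hedging).** *For every candidate $M$, we have $\theta_h(y)\bar Q_h(y,a_h^M(y))\le2\bar V_h(y)$, and*

$$w_M+\frac{g_M}2\le\mathcal E_M:=\sum_{h<H}\bar{\mathbb E}^{\pi_M}\Big[\chi_h\min\Big\{\bar Q_h,\,4\sqrt{\bar Q_he_h^M}\Big\}\Big].$$

*Proof.* The first claim follows from $W_h(\bar V_h+G_h)\le\bar V_h(2W_h+G_h)$, which holds because $W_h\le\bar V_h$.

Fix $h<H$ and $y$, and take the action $a_h^M(y)$. Let $\bar T$ and $T$ denote expectation over the next augmented state under $\bar M$ and $M$. Set

$$f=\min\{\bar V_{h+1},V_{h+1}^M\}=\bar V_{h+1}-W_{h+1}\in[0,2].$$

Then $V_h^M\ge Tf$ and $\bar Tf\le\bar Q_h$. By (1) and the inequality $x-x'\le2\sqrt x(\sqrt x-\sqrt{x'})$,

$$\bar Q_h-V_h^M\le\bar TW_{h+1}+(\bar Tf-Tf)\le\bar TW_{h+1}+\min\Big\{\bar Q_h,4\sqrt{\bar Q_he_h^M}\Big\}.$$

The definition of $\theta_h$ gives $\theta_h(\bar Q_h-V_h^M)=W_h+\theta_hG_h/2$, where both sides vanish if $W_h=0$. Multiply the last display by $\chi_{h-1}\theta_h$ and take expectations under $\pi_M$:

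$$\bar{\mathbb E}[\chi_{h-1}W_h]+\tfrac12\bar{\mathbb E}[\chi_hG_h]\le\bar{\mathbb E}[\chi_hW_{h+1}]+\bar{\mathbb E}\Big[\chi_h\min\Big\{\bar Q_h,4\sqrt{\bar Q_he_h^M}\Big\}\Big].$$

Rewards are known, so $W_H=0$ and $\chi_H=0$. The performance difference identity gives $\sum_h\bar{\mathbb E}[\chi_hG_h]=\bar J(\pi_M)-\bar V_1(y_1)$, where $y_1=(c_M,s_1,c_M)$. Summing over $h$ yields

$$W_1(y_1)+\tfrac12\big(\bar J(\pi_M)-\bar V_1(y_1)\big)\le\mathcal E_M.$$

The claim follows from $W_1(y_1)\ge\bar V_1(y_1)-J_M^*$ and $\bar V_1(y_1)\ge\bar J^*$. ∎

**Lemma A.2 (Regret versus information).** *There is an absolute constant $C_0$ such that, for every distribution $\lambda$ on $\mathcal F^{H-1}$, some distribution $p$ on $\{\bar\pi\}\cup\{\pi_M\}$ satisfies*

$$\mathbb E_{M\sim\lambda}[J_M(p)-J_M^*]\le C_0\big(\sqrt{\tau\Gamma I}+HI\big),\qquad I:=\mathbb E_{M\sim\lambda}I_M(p).$$

*Proof.* **Step 1: the distribution $p$.** Let $\alpha_M=\min\{1,\tau/g_M\}$ if $w_M>0$, and $\alpha_M=0$ otherwise. By (2), $w_M\le\tau$ and $\bar J^*\le2\tau$. Therefore

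$$\alpha_M\bar J(\pi_M)\le3\tau,\qquad w_M+\alpha_Mg_M\le\min\{2\tau,\,4\alpha_M\mathcal E_M\}.\tag{3}$$

The bound by $4\alpha_M\mathcal E_M$ is trivial if $\alpha_M=0$ and follows from Lemma A.1 if $\alpha_M=1$. In the remaining case, Lemma A.1 gives $4\alpha_M\mathcal E_M\ge2\alpha_Mg_M=2\tau$.

Let $p$ draw $M'\sim\lambda$, select $\pi_{M'}$ with probability $\alpha_{M'}$, and select $\bar\pi$ otherwise. Then $\bar J(p)=\bar J^*+\mathbb E_\lambda[\alpha_Mg_M]\le3\tau$.

Set $\eta_M=\mathsf D(\mathbb P^{M,p},\bar{\mathbb P}^p)$, where both laws include the selected plan. Lemma C.1 gives $\eta_M\le8I_M(p)$. By (1), $J_M(p)-\bar J(p)\le4\sqrt{3\tau\eta_M}+4\eta_M$. Hence

$$\mathbb E_\lambda[J_M(p)-J_M^*]\le C(\sqrt{\tau I}+I)+\mathbb E_\lambda[w_M+\alpha_Mg_M].\tag{4}$$

Fix $t>0$, and call $M$ *close* if $\eta_M\le t$. Markov's inequality and (3) give

$$\mathbb E_\lambda[w_M+\alpha_Mg_M]\le\frac{16\tau I}t+4\,\mathbb E_\lambda\big[\mathbf 1\{M\text{ close}\}\,\alpha_M\mathcal E_M\big].\tag{5}$$

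**Step 2: dominating functions.** For $2\le h<H$ and $P\in\mathcal F$, apply Lemma C.3 to $P$ and $\bar v_h$ to obtain $\mu_{P,h}$. Put $\mu_h=\mathbb E_{P\sim\nu_{h-1}}\mu_{P,h}$.

For $h=1$, use a dummy step $0$ that leads to $s_1$, take densities with respect to the point mass at $s_1$, and set $\mu_1=1$ and $e_0^M=0$. Then

$$\bar P_{h-1}(s|z)\le\mu_h(s),\qquad\sum_{h<H}A\int\mu_h(s)\,ds\le\Gamma.$$

Realize the transition of $\bar M$ into step $h$ by drawing a hidden kernel $P\sim\nu_{h-1}$ and then $s_h\sim P(\cdot|z_{h-1})$. Before this draw, the function $f=\bar V_h(c,\cdot,u_h)$ is already determined. Define the event

$$O_h=\{Pf(z_{h-1})>4\bar P_{h-1}f(z_{h-1})\},\qquad O_1=\emptyset.$$

Let $q_h^M$ be the density of the measure $\alpha_M\bar{\mathbb P}^{\pi_M}(\chi_h=1,\ z_h\in\cdot)$. Put

$$q_h=\mathbb E_\lambda q_h^M,\qquad\mathcal T_h=\{(s,a):q_h(s,a)\le8t\mu_h(s)\}.$$

We split the last expectation in (5) according to whether $O_h$ occurs, $z_h\in\mathcal T_h$, or neither.

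**Step 3: the events $O_h$.** By the first claim of Lemma A.1, this part is at most $2\sum_h\bar{\mathbb E}^p[\bar V_h\mathbf 1_{O_h}]$. On $O_h$, with kernels evaluated at $z_{h-1}$, inequality (1) gives

$$\tfrac12\sqrt{Pf}\le\sqrt{Pf}-\sqrt{\bar P_{h-1}f}\le2\sqrt{\mathsf D(P,\bar P_{h-1})}.$$

For every $M$, the triangle inequality gives $\mathbb E_{P\sim\nu_{h-1}}\mathsf D(P,\bar P_{h-1})\le4e_{h-1}^M$. Using (1) again,

$$\bar{\mathbb E}^p[\bar V_h\mathbf 1_{O_h}]\le64\,\bar{\mathbb E}^pe_{h-1}^M\le64\big(2\mathbb E^{M,p}e_{h-1}^M+4\eta_M\big)\lesssim I_M(p).$$

Average over $M\sim\lambda$ and sum over $h$. This part is at most $CHI$.

**Step 4: the sets $\mathcal T_h$.** Since $\bar Q_h\le2$, this part is at most $2\sum_h\int_{\mathcal T_h}q_h\le16t\Gamma$.

**Step 5: change of model outside $\mathcal T_h$.** We claim that every close $M$ satisfies

$$\sum_{h<H}\int_{\mathcal T_h^c}q_he_h^M\le24I_M(p).\tag{6}$$

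Let $\kappa(s,a)$ be the probability that $\chi_h=1$ and $a_h=a$, given the selected plan, its history and coins before $s_h$, and $s_h=s$. This function of the past is the same in all models.

For fixed $(s,a)$, the random variable $X(s,a)=\bar P_{h-1}(s|z_{h-1})\kappa(s,a)$ lies in $[0,\mu_h(s)]$, and $\bar{\mathbb E}^pX=q_h$. By (1),

$$q_h\le2\mathbb E^{M,p}X+4t\mu_h.$$

Outside $\mathcal T_h$, this implies $q_h\le4\mathbb E^{M,p}X$. With $g(s)=\sum_a\kappa(s,a)e_h^M(s,a)\in[0,1]$, another use of (1) gives

$$\mathbb E^{M,p}\int Xe_h^M=\mathbb E^{M,p}\big[\bar P_{h-1}g(z_{h-1})\big]\le2\mathbb E^{M,p}e_h^M+4\mathbb E^{M,p}e_{h-1}^M.$$

Summing over $h$ proves (6).

**Step 6: decoupling.** Let $\omega_h^M$ be the density of the measure $\alpha_M\bar{\mathbb E}^{\pi_M}[\chi_h\bar Q_h\mathbf 1_{O_h^c}\mathbf 1\{z_h\in\cdot\}]$. Lemma A.1, Lemma C.3 and the definition of $O_h$ give

$$\omega_h^M(s,a)\le2\alpha_M\bar{\mathbb E}^{\pi_M}\big[P(s|z_{h-1})f(s)\mathbf 1_{O_h^c}\big]\le8\mu_h(s)\,\alpha_M\bar{\mathbb E}^{\pi_M}\bar V_h\le24\tau\mu_h(s).$$

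The last inequality uses $\bar{\mathbb E}^{\pi_M}\bar V_h\le\bar J(\pi_M)$ and (3).

Apply Cauchy–Schwarz first conditionally on $z_h$, and then jointly over $(M,h,z)$. The remaining part is at most

$$\begin{aligned}
&4\,\mathbb E_\lambda\Big[\mathbf 1\{M\text{ close}\}\sum_h\int_{\mathcal T_h^c}\sqrt{q_h^M\omega_h^Me_h^M}\Big]\\
&\quad\le4\sqrt{24\tau}\,\Big(\mathbb E_\lambda\sum_h\int_{\mathcal T_h^c}\frac{\mu_hq_h^M}{q_h}\Big)^{1/2}\Big(\mathbb E_\lambda\Big[\mathbf 1\{M\text{ close}\}\sum_h\int_{\mathcal T_h^c}q_he_h^M\Big]\Big)^{1/2}\\
&\quad\le96\sqrt{\tau\Gamma I}.
\end{aligned}$$

The final line uses $\mathbb E_\lambda q_h^M=q_h$ and (6).

Altogether, (4) is at most $C(\sqrt{\tau\Gamma I}+HI+t\Gamma+\tau I/t)$. Taking the infimum over $t>0$ finishes the proof. ∎

### A.2 Proof of Theorem 4.1

If $K\le4H\Gamma L/\tau$, the trivial bound $\mathrm{Reg}(K)\le HK$ suffices. Otherwise $\gamma\ge2C_0\Gamma\ge2C_0H$, and so

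$$C_0\big(\sqrt{\tau\Gamma I}+HI\big)\le\gamma I+\frac{C_0^2\tau\Gamma}{2\gamma}.$$

Step 3 of HOP is a finite matrix game. By Lemma A.2 and von Neumann's minimax theorem, its value is at most $C_0^2\tau\Gamma/(2\gamma)$. Writing $I^k$ for the information functional of episode $k$, we get

$$J_{M^*}(p^k)-J_{M^*}^*\le\frac{C_0^2\tau\Gamma}{2\gamma}+\gamma I_{M^*}^k(p^k).\tag{7}$$

**Total information.** Fix $h$, and let $x_k$ be the step-$h$ term of $I_{M^*}^k(p^k)$. Define

$$Z_k=\frac1{|\mathcal F|}\sum_{P\in\mathcal F}\prod_{i\le k}\sqrt{\frac{P(s_{h+1}^i|z_h^i)}{P_h^*(s_{h+1}^i|z_h^i)}}\ \ge\ \frac1{|\mathcal F|}.$$

Given the first $k-1$ episodes, $Z_k$ has mean $(1-x_k)Z_{k-1}$. Hence $Z_k\exp(\sum_{i\le k}x_i)$ is a supermartingale starting at $1$. Markov's inequality and a union bound over $h$ give $\sum_kI_{M^*}^k(p^k)\le HL$ with probability at least $1-\delta/4$.

**Regret.** Sum (7) over $k$, and apply Lemma C.4 to $(J_{M^*}(\pi^k)-J_{M^*}^*)/2$. With probability at least $1-\delta$,

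$$\sum_k\big(J_{M^*}(\pi^k)-J_{M^*}^*\big)\lesssim\sqrt{\tau\Gamma KHL}+L\lesssim\sqrt{\tau\Gamma KHL}.\tag{8}$$

The regret bound now follows from (2).

**Sample complexity.** Let $\zeta=\epsilon/H$ and $K=\lceil CH\Gamma L/(\tau\zeta^2)\rceil$. By (8), at least half of the executed plans have excess loss at most $\tau\zeta/2$. Sample $\lceil\log_2(1/\delta)\rceil$ executed plans uniformly. With probability at least $1-\delta$, one of them has this property.

Run each sampled plan $\lceil C\log(2/\delta)/(\tau\zeta^2)\rceil$ times, and return the one with the least average loss. Since $\ell\in[\tau,2]$, Chernoff's bound shows that all averages have relative error at most $\zeta/20$, with probability at least $1-\delta$. The returned plan then has expected loss at most

$$(1+\zeta/9)(J_{M^*}^*+\tau\zeta/2)\le J_{M^*}^*+\tau\zeta.$$

By (2), it is $\epsilon$-optimal. ∎

### A.3 Proof of Theorem 4.2

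**Construction.** Let $n=2^l$ be the largest power of two with $2n+1\le d$. We may assume $n\ge200$. Fix $\Delta\in(0,1/4]$ and put

$$B=\Big\lfloor\frac H{4(l+1)}\Big\rfloor,\qquad m=\Big\lfloor\frac{F-1}n\Big\rfloor,\qquad\rho=\frac1{B(A-1)}.$$

The actions are $0,\dots,A-1$. A *context* $x$ has $m$ independent coordinates. Each coordinate equals each of $\pm1,\dots,\pm(A-1)$ with probability $\rho/2$, and equals $0$ otherwise. For $a\ge1$, let $\sigma_i(x,a)=\operatorname{sgn}(x_i)\mathbf 1\{|x_i|=a\}$.

There are two absorbing states, *good* and *bad*. For $(j,i)\in[n]\times[m]$, the kernel $P^{j,i}$ acts as follows.

- From $s_1$, it moves with probability $\tau$ to the root of a binary tree with $n$ leaves, and we call the episode *active*. Otherwise it moves to good.
- In the tree, action $0$ goes left and all other actions go right. Entering leaf $j'$ produces the state $(j',x)$ with a fresh context $x$.
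- At $(j',x)$, action $0$ returns to the root. An action $a\ge1$ *exits*: it leads to good with probability $\frac12+\Delta\mathbf 1\{j'=j\}\sigma_i(x,a)$, and to bad otherwise.

One more kernel, $P^0$, sends every nonabsorbing state to good or bad with equal probability. There are $nm+1\le F$ kernels. All next-state laws are mixtures of $2n+1$ fixed laws, so each kernel has rank at most $d$ and satisfies the usual normalization.

Step 1 uses $P^{1,1}$. It is followed by $B$ blocks of $l+1$ steps. Block $b$ uses $P^{j_b,i_b}$, where the hidden pairs $(j_b,i_b)$ are independent and uniform. All later steps use $P^0$.

The reward is $\mathbf 1\{s_h=\text{good},\ h>H/2\}$, so the return is $0$ or $H'=\lceil H/2\rceil$. The CVaR of a policy is therefore $H'$ times its probability of reaching good in an active episode.

A *hit* in block $b$ is an exit from leaf $j_b$ with $\sigma_{i_b}(x,a)\ne0$. A policy that knows the hidden pairs can exit at the first block with $x_{i_b}>0$. Such a block occurs with probability $1-(1-\frac1{2B})^B>\frac13$. Hence a policy whose hit probability in an active episode is $\varpi$ has suboptimality at least $H'\Delta(\frac13-\varpi)$.

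Let $\varpi_k$ be this hit probability for $\pi^k$. We will prove that

$$\tau K\Delta^2\le10^{-6}\,\frac{nB\log m}\rho\quad\Longrightarrow\quad\mathbb E\varpi_k\le0.03\ \text{ for all }k\le K.\tag{9}$$

**One block.** Put $k_0=\lceil\log m/(16\Delta^2)\rceil$ and $T_0=\lfloor nk_0/(200\rho)\rfloor$. The hypothesis of (9) implies $\tau K\le BT_0/100$.

Fix $b$, and consider two experiments that leave all other blocks unchanged. Under $\mathbb Q$, the bias in block $b$ is switched off after its $k_0$-th hit. Under $\mathbb N$, block $b$ has no bias at all.

Let $\Lambda_{j,i}$ be the likelihood ratio of the first $k-1$ episodes under $\mathbb Q(\cdot\,|\,(j_b,i_b)=(j,i))$ relative to $\mathbb N$. It is a product of at most $k_0$ factors $1\pm2\Delta$, whose signs are conditionally fair under $\mathbb N$. Thus

$$\mathbb E_{\mathbb N}\Lambda_{j,i}^2\le(1+4\Delta^2)^{k_0}\le\sqrt m.$$

Draw the block-$b$ context $x$ of each episode in advance. As a process in $k$, the average $\bar\Lambda_j=\frac1m\sum_i\Lambda_{j,i}$ is an $\mathbb N$-martingale. Its squared increment is at most

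$$4\Delta^2\,\mathbf 1\{\text{active}\}\sum_{a\ge1}\Big(\frac1m\sum_i\iota_i\Lambda_{j,i}\sigma_i(x,a)\Big)^2,$$

where $\iota_i$ indicates that hypothesis $(j,i)$ has not yet been switched off. For each $a$, the variables $\sigma_i(x,a)$ are independent and centered, with variance $\rho$. It follows that $\mathbb E_{\mathbb N}(\bar\Lambda_j-1)^2\le4\Delta^2\tau K/\sqrt m$.

The same variance computation applies to the centered variables $|\sigma_i(x,a)|-\rho$. Combining the two bounds,

$$\mathbb E_{\mathbb N}\max_{a\ge1}\Big|\frac1m\sum_i\Lambda_{j,i}|\sigma_i(x,a)|-\rho\Big|\le\frac{1+2\Delta\sqrt{\tau K}}{m^{1/4}}\le\frac\rho{nB}.$$

The last inequality uses the hypothesis of (9) and $F\ge(dAH)^C$.

Let $E$ be an event determined by the first $k-1$ episodes. Let $j$ and $a$ be the leaf and action chosen in block $b$ of episode $k$, and let "hit" and "exit" refer to that block and episode. Then

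$$\mathbb Q(E,\text{hit})=\mathbb E_{\mathbb N}\Big[\frac{\mathbf 1\{E,\text{exit}\}}{nm}\sum_i\Lambda_{j,i}|\sigma_i(x,a)|\Big]\le\frac\rho n\,\mathbb N(E,\text{exit})+\frac{\tau\rho}{nB}.\tag{10}$$

Here we bounded the deviation at the chosen leaf by the sum over all $n$ leaves. We also used that activity is independent of $x$ and of earlier episodes.

Take $E$ to be the event that block $b$ has had fewer than $T_0$ exits, and sum over $k\le K$. Under $\mathbb Q$, the expected number of hits among the first $T_0$ exits is at most $2\rho T_0/n\le k_0/100$. The real experiment agrees with $\mathbb Q$ up to the $k_0$-th hit. Hence, over $K$ episodes,

$$\mathbb P(\text{block }b\text{ has at least }k_0\text{ hits})\le0.01+\mathbb P(\text{block }b\text{ has at least }T_0\text{ exits}).$$

**All blocks.** The expected total number of exits is at most $\tau K\le BT_0/100$. So the left sides of the last display sum over $b$ to at most $0.02B$.

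Given any past and any hidden pairs, a hit in block $b$ has probability at most $\tau/B$, because it requires an active episode with $x_{i_b}\ne0$. Use this bound when block $b$ already has $k_0$ hits, and use (10) otherwise. This gives

$$\tau\,\mathbb E\varpi_k\le\frac\tau B(0.02B)+B\cdot\frac{2\tau\rho}n\le0.03\tau,$$

which proves (9).

**Conclusion.** By Markov's inequality, each $\pi^k$ has suboptimality at least $H\Delta/12$ with probability at least $0.8$. With probability at least $0.6$, this holds for at least half of the episodes. Moreover, $nB\log m/\rho\gtrsim H^2dA\log F/\log^2d$.

For (a), take the largest $\Delta\le1/4$ allowed by (9). For (b), take $\Delta=13\epsilon/H$ and regard the output as the policy of one additional episode. In both cases, some fixed choice of hidden pairs is at least as hard as the average. ∎

## Appendix B. Proofs for Section 5

**Likelihood bounds.** Let $e_h^k(z)=\mathsf D(\hat P_h^k(\cdot|z),P_h^*(\cdot|z))$ and $g_h^k(s)=\max_ae_h^k(s,a)$.

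Fix a step and a kernel $P\in\mathcal F$. Multiply the square root of its likelihood ratio against the truth by the exponential of its accumulated conditional expected $\mathsf D$-errors. As in Section A.2, the result is a supermartingale. This holds whether we condition on the history through the current pair or only through the previous pair.

The MLE has likelihood ratio at least $1$. Ville's inequality and a union bound therefore give, with probability at least $1-\delta/2$, for all $k$ and $h\le H-2$,

$$\sum_{i<k}e_h^k(z_h^i)\le L,\qquad\sum_{i<k}P_h^*g_{h+1}^k(z_h^i)\le AL.\tag{11}$$

The second bound uses the uniform action at step $h+1$. By (1) and (11), $g_{h+1}^k$ is feasible in the definition of $b_h^k$.

**Uniform model error.** Along any policy, toss a coin with bias $b_h^k(z_h)$ at each step $h\le H-2$. Let $\sigma$ be the step of the first success, or $H$ if there is none. Under $\hat M^k$, we have $\mathbb P(\sigma<H)=U^k(\pi)$ and

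$$\mathbb E\sum_{1\le h<\sigma}e_h^k(z_h)\le\sum_{h=0}^{H-2}\mathbb E\big[\mathbf 1\{\sigma\ge h\}b_h^k(z_h)\big]=U^k(\pi).$$

Lemma C.1 gives $\mathsf D(\mathbb P^{\hat M^k,\pi},\mathbb P^{M^*,\pi})\le11U^k(\pi)$. This covers all reward laws, since rewards can be viewed as internal randomness of the policy.

Now define

$$\beta_h^k(z)=\sup\Big\{P_h^*g(z):\ 0\le g\le1,\ \sum_{i<k}P_h^*g(z_h^i)\le16AL\Big\}.$$

By (1) and (11), $b_h^k\le2\beta_h^k+4e_h^k$ and $P_h^*g_{h+1}^k\le\beta_h^k$. Using (1) and Lemma C.1 once more,

$$U^k(\pi^k)\le\mathbb E^{M^*,\pi^k}\Big[2\sum_hb_h^k+32\sum_he_h^k\Big]\le44\,\mathbb E^{M^*,\pi^k}\sum_h\beta_h^k.$$

Apply Lemma C.2 to the space $\{P_h^*g:g\text{ bounded}\}$, with the supremum norm and point masses at the $z_h^k$. Every $g$ feasible for $\beta_h^k$ has $n_k(P_h^*g)\le16AL+2$. Hence

$$\sum_k\beta_h^k(z_h^k)\le2(16AL+2)\,d\log(K+1).$$

By Lemma C.4, $\sum_kU^k(\pi^k)\lesssim HdAL\log(K+1)$ outside a further event of probability $\delta/4$. The returned model therefore satisfies

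$$\sup_\pi\mathsf D(\mathbb P^{\hat M,\pi},\mathbb P^{M^*,\pi})\le\eta:=\frac{CHdAL\log(K+1)}K.$$

**From Hellinger distance to CVaR.** If $R\in[0,H]$ has distribution function $F_R$, then

$$\mathsf{CVaR}_\tau(R)=\max_{b\in[0,H]}\int_0^b\Big(1-\frac{F_R(x)}\tau\Big)dx=\int_0^H\Big(1-\frac{F_R(x)}\tau\Big)^+dx.$$

The map $y\mapsto(1-y^2/\tau)^+$ is $2/\sqrt\tau$-Lipschitz. By (1), $\sqrt{F_R(x)}$ differs between the two models by at most $\sqrt{2\eta}$. The CVaR error is thus at most $2H\sqrt{2\eta/\tau}$, as claimed.

**Computation.** We use the following consequence of Jin et al. (2020, Theorem 3.1) and Monte Carlo evaluation of the resulting policies. Suppose a normalized linear MDP has known $D$-dimensional features and can be simulated. Then a $\zeta$-optimal policy, and its value to within $\zeta$, can be found with failure probability $\delta'$ in time $\mathrm{poly}(D,H,A,1/\zeta,\log(1/\delta'))$. We divide the remaining probability $\delta/4$ among these calls.

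To evaluate the bonus, put $S(s)=\sum_{i<k}\hat P_h^k(s|z_h^i)$. Lagrangian duality gives

$$b_h^k(z)=\min_{\lambda\ge0}\Big\{6AL\lambda+\mathbb E_{s\sim\hat P_h^k(\cdot|z)}\big(1-\lambda S(s)/\hat P_h^k(s|z)\big)^+\Big\}.$$

Replace the expectation by an average of $n$ samples. This leaves a piecewise linear problem in one variable, with value $\tilde b\in[0,1]$. The integrand is monotone in the density ratio, so the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E|\tilde b-b_h^k(z)|\lesssim n^{-1/2}$.

Attach fresh estimates for all actions to each visited state. This changes $U^k(\pi)$ by $O(HA/\sqrt n)$ uniformly in $\pi$, so $n=C(HAK)^2$ suffices. The modified objective is the value of an MDP that pays $\tilde b$ and then terminates with probability $\tilde b$. That MDP is linear, with features $((1-\tilde b)\hat\phi,\tilde b)$ and one further coordinate for the terminal state. This implements Step 3 and the final choice of model.

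To plan in $\hat M$, we discretize as in Zhao et al. (2023). Round rewards down to multiples of $\upsilon=\epsilon/(4H)$. This changes every return, and hence every CVaR, by at most $\epsilon/4$. The augmented MDP is then linear in dimension $O(dH/\upsilon)$, with features given by the law of the next budget and its tensor product with $\hat\phi$. Solve it to accuracy $\tau\epsilon/16$ in unnormalized shortfall for each of the $O(H/\upsilon)$ initial budgets, and keep the best. The result is $\epsilon$-optimal in $M^*$ once the uniform CVaR error is at most $\epsilon/8$. ∎

## Appendix C. Auxiliary Lemmas

The first lemma is a stopped form of Hellinger subadditivity; compare Foster et al. (2024) and Huang and Cheng (2026).

**Lemma C.1.** *Let $e_h(z)=\mathsf D(P_h^M(\cdot|z),P_h^{M'}(\cdot|z))$. Let $\mathcal G_h$ contain everything generated before $s_{h+1}$, and let $\sigma\le H$ be a stopping time for $(\mathcal G_h)$. Then every policy $\pi$ satisfies*

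$$\mathsf D(\mathbb P^{M,\pi},\mathbb P^{M',\pi})\le8\,\mathbb E^{M,\pi}\sum_{1\le h<\sigma}e_h(z_h)+3\,\mathbb P^{M,\pi}(\sigma<H).$$

*Proof.* Work under $\mathbb P^{M,\pi}$, and put

$$Y_h=\prod_{1\le j<h}\sqrt{P_j^{M'}(s_{j+1}|z_j)/P_j^M(s_{j+1}|z_j)}.$$

The distance to be bounded is $1-\mathbb EY_H$. Also, $\mathbb E[Y_{h+1}|\mathcal G_h]=(1-e_h)Y_h$, and $Y_h^2$ is a supermartingale.

Let $T$ be the minimum of $\sigma$ and the first $h$ with $Y_h>3$. Then

$$x:=1-\mathbb EY_T\le3\,\mathbb E\sum_{1\le h<\sigma}e_h,\qquad\mathbb E(Y_T-1)^2\le2x.$$

Since $y\le\frac34(y-1)^2$ for $y\ge3$,

$$Y_T-Y_H\le Y_T\mathbf 1\{T<H\}\le\tfrac34(Y_T-1)^2+3\cdot\mathbf 1\{\sigma<H\}.$$

Hence $1-\mathbb EY_H\le\frac52x+3\,\mathbb P(\sigma<H)$. ∎

The next lemma bounds a sum of online $\ell_1$ sensitivities. Bounds of this kind appear in Braverman et al. (2020), Woodruff and Yasuda (2023), and Huang and Cheng (2026). We prove the version for general measures that we need.

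**Lemma C.2.** *Let $\mathcal U$ be a space of measurable functions of dimension at most $d$, with a norm $n_0$. For measures $m_1,\dots,m_T$, put $n_t(u)=n_{t-1}(u)+\int|u|\,dm_t$. If $n_T\le\kappa n_0$, then*

$$\sum_{t=1}^T\int S_t\,dm_t\le2d\log\kappa,\qquad S_t(x):=\sup_{u\ne0}\frac{|u(x)|}{n_t(u)}.$$

*Proof.* Let $Z_t=\int_{\mathcal U}e^{-n_t(u)}du$. By scaling, $Z_0/Z_T\le\kappa^d$. Draw $u$ with density $e^{-n_t}/Z_t$. Jensen's inequality gives

$$\log(Z_{t-1}/Z_t)\ge\int\mathbb E|u(x)|\,dm_t(x).$$

It remains to show that $\mathbb E|u(x)|\ge S_t(x)/2$. Assume $S_t(x)>0$, and choose $u_0$ with $n_t(u_0)=1$ and $u_0(x)=S_t(x)$. The density $\varphi(y)$ of $u(x)/S_t(x)$ is proportional to

$$\int_{\{w:\,w(x)=0\}}e^{-n_t(w+yu_0)}dw.$$

So $\varphi(y')\ge\varphi(y)e^{-|y-y'|}$, and integrating over $y'$ shows $\varphi\le\frac12$. A random variable with density at most $\frac12$ has mean absolute value at least $\frac12$. ∎

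**Lemma C.3 (One dominating function for all budgets).** *Let $P$ have rank at most $d$. For every $s$, let $v(s,\cdot)$ be nondecreasing and $1$-Lipschitz on $[0,1]$, with $v(s,0)=0$. There is a function $\mu\ge0$ with $\int\mu\le12d\log(3/\tau)$ such that, outside one null set of states $s$,*

$$P(s|z)f(s)\le\mu(s)\,Pf(z)$$

*for every $z$ and every $f=b+v(\cdot,u)$ with $b\in[\tau,2\tau]$ and $u\in[0,1]$. In particular, $P(s|z)\le\mu(s)$.*

*Proof.* Let $\mathcal U$ be the span of the densities $P(\cdot|z)$. Its dimension is at most $d$, so after deleting one null set, $\int|p|$ is a norm on it. Put $T=\lceil1/\tau\rceil$ and

$$f_0=\tau,\qquad f_j=2\tau+v(\cdot,\min\{j\tau,1\})\quad(1\le j\le T).$$

These functions increase with $j$, and $f_T\le3$. Apply Lemma C.2 with $n_j(p)=\int|p|f_j$ and $dm_j=(f_j-f_{j-1})\,ds$. It shows that

$$\mu:=6\sum_{j=1}^T(f_j-f_{j-1})S_j$$

has integral at most $12d\log(3/\tau)$.

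Given $f$, choose $j\ge1$ with $u\le\min\{j\tau,1\}\le u+\tau$. Then $f\le f_j\le3f$. For $p=P(\cdot|z)$ and every $i\le j$, we have $S_i\ge p/n_j(p)$. Therefore

$$\mu\ge\frac{6(f_j-f_0)\,p}{n_j(p)}\ge\frac{3f_j\,p}{n_j(p)}\ge\frac{f\,p}{Pf(z)}.$$

Taking $u=0$ gives the last assertion. ∎

**Lemma C.4.** *Let $X_1,\dots,X_K\in[0,1]$ be adapted, with conditional means $m_k$. Each of the following holds with probability at least $1-\delta$:*

$$\sum_kX_k\le2\sum_km_k+\log(1/\delta),\qquad\sum_km_k\le2\sum_kX_k+2\log(1/\delta).$$

*Proof.* On $[0,1]$, we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_k(X_k-2m_k)$ and $\exp\sum_k(m_k/2-X_k)$ have mean at most $1$. Apply Markov's inequality. ∎
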